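# THE EFFICIENCY BOUND FOR VARIANCE ESTIMATION FROM HIGHLY SHARDED DATA STREAMS

Claude

*Autonomous unpublished manuscript*

We ask how accurately the variance of a sample mean can be estimated when each of $N$ independent units is split over $T$ shards, the shards are read $p$ times, and only $S$ bits are carried between shards. This budget holds about $b=2S/\log_2T$ replicate sums. With $b$ replicates, streaming buckets and the Poisson bootstrap have relative variance $2/b$. We find the exact asymptotic minimax risk over all algorithms, for fixed $p$, as $T$, $b$ and $N/b$ tend to infinity with $S=T^{o(1)}$. Scale, kurtosis and design effect are assumed bounded. For non-negatively correlated records the risk is $2/\{(2p-1)b\}$. For equicorrelated records with design effect near $D\ge1$ it is $2/\{b\Lambda_p(D)\}$, where

$$\Lambda_p(D)=2(p-1)D+\frac{2D^2(D-1-\log D)}{(D-1)^2}.$$

In this regime $2/b$ is therefore minimax for one pass, but can be improved at every $D>1$, and a second pass triples the worst-case degrees of freedom. The bounds are attained by a new procedure, relay buckets.

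## 1. Introduction.

When the records of a statistical unit are scattered through a massive stream, the sample mean is easy to compute and the sample variance is not. Chamandy, Muralidharan, Najmi and Naidu (2012) described this difficulty and offered two remedies, streaming buckets and the Poisson bootstrap. Each maintains $b$ replicates and estimates the variance with relative variance about $2/b$, compared with order $1/N$ for the unavailable delta method. They concluded that storage limits the degrees of freedom available to the analyst. Their calculations concern two particular algorithms, and leave three questions about the problem itself.

1. *Memory.* How many degrees of freedom can a given number of bits provide, if any algorithm may be used?
2. *Correlation.* Sharding matters because records from one unit are correlated. Are replicate methods efficient when that correlation is present?
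3. *Iteration.* How much is another pass over the data worth?

We answer these questions exactly, in the limit of many shards. The answers to the last two differ from what replication suggests.

1.1. *Mathematical framing.* Unit $i$ has real-valued records $X_{i1},\dots,X_{iT}$. These vectors are i.i.d. over $i=1,\dots,N$, with law $P$. Shard $t$ is $\mathbf X_t=(X_{1t},\dots,X_{Nt})$. The mean of the unit totals has variance

$$\xi_N^2=T\sigma^2/N,\qquad \sigma^2=\mathsf{Var}(X_{11}+\dots+X_{1T})/T .$$

Estimating $\xi_N^2$ is the same as estimating $\sigma^2$. The *risk* of an estimator is $\mathbb E(\hat\sigma^2/\sigma^2-1)^2$.

A *$(p,S)$-procedure* reads $\mathbf X_1,\dots,\mathbf X_T$ in order, $p$ times. Its state takes at most $2^S$ values. At shard $t$ of pass $r$ the state $M$ is replaced by $\phi_{r,t}(M,\mathbf X_t,\omega)$. Here $\omega$ is a source of randomness, independent of the data and not charged to memory. The estimate is a function of $\omega$ and the final state. The maps $\phi_{r,t}$ are arbitrary measurable functions, so computation within a shard is free. Put

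$$b=2S/\log_2T. \tag{1}$$

We shall see that a running sum can be kept in about $\frac12\log_2T$ bits, so $b$ is the number of replicates that fit in memory. Except in Propositions 1 and 3, the asymptotic regime is

$$p\text{ fixed},\qquad T\to\infty,\qquad b\to\infty,\qquad \log S=o(\log T). \tag{2}$$

Fix $K\ge3$. Let $\mathcal F$ be the class of laws $P$ such that, for all $s,t$,

$$\mathsf{Cov}(X_{1s},X_{1t})\ge0,\qquad \mathsf{Var}(X_{1t})\ge1/K,\qquad \sum_{s'}\mathsf{Cov}(X_{1s'},X_{1t})\le K,$$

and every linear combination $Y$ of the records satisfies $\mathbb E(Y-\mathbb EY)^4\le K\,\mathsf{Var}(Y)^2$. The means are unrestricted.

Call $P$ *equicorrelated* if its records have a common variance $\sigma_0^2$ and a common correlation $\rho$. Its *design effect* (Kish, 1965) is

$$D=\sigma^2/\sigma_0^2=1+\theta,\qquad \theta=(T-1)\rho .$$

An analyst who treats the records as independent understates $\xi_N^2$ by this factor. With $\psi_\theta(x)=x/(1+\theta x)$, the function in the abstract is

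$$\Lambda_p(D)=2D^2\Big\{(p-1)\psi_\theta(1)+\int_0^1\psi_\theta(x)\,dx\Big\}. \tag{3}$$

In particular $\Lambda_p(1)=2p-1$.

1.2. *Costs and constraints.* A sum that is still being updated is expensive, since its rounding errors accumulate over the shards. A finished sum is rounded once, and a few bits suffice. Replicate methods keep all their sums in the expensive form for the whole stream.

Our procedure follows $b$ buckets for a short window, stores their sums coarsely, and moves on to fresh buckets. One extra counter then collects the products of those stored sums with all the records that go by later. During the last pass a typical window is followed by half the stream. A window from an earlier pass meets the whole stream. This is the source of the factor $2p-1$. Using fresh buckets in each window also averages over many more units, which produces the gain when $D>1$.

1.3. *Looking ahead.* Section 2 describes the procedure. Section 3 contains the main result, that no algorithm does better. Section 4 evaluates the bound, and Section 5 lists what remains open. Proofs are in the Appendix.

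## 2. Relay buckets.

Divide the shards into consecutive windows $I_1,\dots,I_J$ whose lengths differ by at most one. To each pass $r$ and window $w$ assign $b_0$ buckets of $n$ units, where $n$ is even and all $pJb_0$ buckets are disjoint. Give half the units of each bucket the sign $+$ and half the sign $-$. For one such bucket put

$$V_t=\frac1{\sqrt{nT}}\sum_{i\in\text{bucket}}\pm X_{it},\qquad G=\sum_{t\in I_w}V_t,\qquad F=\sum_{t\in O_{rw}}V_t .$$

For $r<p$, the set $O_{rw}$ is the complement of $I_w$. For $r=p$, it is the set of shards after $I_w$. The signs remove the unknown means. Let $\alpha_{rw}$ and $\beta_{rw}$ be the averages of $G^2$ and $GF$ over the $b_0$ buckets.

2.1. *Variance estimator.* The estimators from the individual passes are

$$\hat\sigma_r^2=\sum_w(\alpha_{rw}+\beta_{rw})\quad(r<p),\qquad \hat\sigma_p^2=\sum_w(\alpha_{pw}+2\beta_{pw}). \tag{4}$$

When $p=J=1$ this is a signed form of streaming buckets, closely related to the sketch of Alon, Matias and Szegedy (1999). Telescoping a second moment over windows with separate sketches is the idea behind the difference estimators of Woodruff and Zhou (2021). Multiplying a coarsely stored projection by an exact one is familiar in similarity estimation (Li, 2019). We combine the two devices.

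**PROPOSITION 1.** *Let $P\in\mathcal F$ and fix $J$. Each estimator in (4) is unbiased. For a bucket of window $w$ in the last pass, write $f_w=\mathsf{Var}(F)$ and $c_w=\mathsf{Cov}(G,F)\ge0$. Then, uniformly over $\mathcal F$,*

$$b_0\mathsf{Var}(\hat\sigma_p^2)=2\sigma^4-4\sum_{w=1}^Jc_w(c_w+2f_w)+O(1/n). \tag{5}$$

The term $2\sigma^4$ is the one found by Chamandy et al. (2012) for both of their methods. Positive correlation between windows reduces it, and no model for that correlation is needed.

2.2. *Weighted estimator.* If $P$ is equicorrelated and $O_{rw}$ is nonempty, then

$$Y_{rw}=\frac{T(T-1)}{|I_w|\,|O_{rw}|}\,\beta_{rw} \tag{6}$$

is unbiased for $\sigma^2-\sigma_0^2$. We average the $Y_{rw}$ with weights proportional to $\psi_{\hat\theta}(|O_{rw}|/T)$, where $\hat\theta$ is a pilot estimate computed during the same passes. We then add an estimate of $\sigma_0^2$ from a single shard.

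2.3. *Streaming implementation.* Only the $b_0$ sums of the current window need high precision. Once the window closes, $\beta_{rw}$ is a sum over $t\in O_{rw}$ of the bucket averages of $GV_t$, and so needs one counter. For $r<p$, the shards that precede the window are picked up in pass $r+1$.

**PROPOSITION 2.** *Assume (2) and $N/b\to\infty$. Each of the following risk bounds is attained by a $(p,S)$-procedure.*

1. *For $p=1$ and fixed $J$, the bound $\{2-4\sigma^{-4}\sum_wc_w(c_w+2f_w)+o(1)\}/b$, uniformly over $\mathcal F$.*
2. *The bound $(2+o(1))/\{(2p-1)b\}$, uniformly over $\mathcal F$.*
3. *The bound $(2+o(1))/\{b\Lambda_p(D)\}$, uniformly over the equicorrelated members of $\mathcal F$, without knowledge of $D$.*

## 3. Comparison with all streaming methods.

The lower bounds come from the Gaussian random effects model

$$\mathbf X_t=\sqrt\rho\,Z+\sqrt{1-\rho}\,\zeta_t,\qquad \rho=\theta/(T-1), \tag{7}$$

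where $Z,\zeta_1,\dots,\zeta_T$ are independent standard normal vectors in $\mathbb R^N$. Here $\sigma^2=1+\theta$, and no shard taken alone carries information about $\theta$. Let $\mathcal I(\theta)$ be the Fisher information in $\omega$ and the final state of a procedure.

3.1. *A bound for every budget.* Our first bound does not need (2).

**PROPOSITION 3.** *For every $(1,S)$-procedure, every $N$, every integer $h\ge1$ and $0\le\theta<T-1$,*

$$\mathcal I(\theta)\le\Big(\frac T{T-1-\theta}\Big)^2\Big(1+\frac{2h}T\Big)\frac S{\log_2(h+1)} .$$

For bounded $\theta$ and $h=\lceil T/\log T\rceil$, the right side is $(1+o(1))b/2$. The van Trees argument in the proof of Theorem 5 then shows that the one-pass minimax risk over $\mathcal F$ is at least $(2-o(1))/b$ whenever $T,b\to\infty$. Matching the delta method in one pass thus takes order $N\log T$ bits, as does keeping a running total for every unit.

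3.2. *The information bound.* Proposition 3 is sharp only at $\theta=0$, and does not cover repeated passes. The next theorem is the main result of the paper.

**THEOREM 4.** *Assume (2) and fix $\theta_*<\infty$. In model (7), uniformly over $N$, over $0\le\theta\le\theta_*$ and over all $(p,S)$-procedures,*

$$\mathcal I(\theta)\le(1+o(1))\,b\,\Big\{\frac{p-1}{1+\theta}+\int_0^1\frac{x\,dx}{1+\theta x}\Big\}. \tag{8}$$

The proof has three parts. First, $r$ passes can explain no more of a block sum than $rb$ linear measurements could. Second, after the states at many block boundaries are revealed, the posterior law of $Z$ is nearly Gaussian, however nonlinear the procedure. Third, a matrix potential function bounds the information in this nearly Gaussian experiment.

3.3. *The exact risk.* Choose $\delta_T\to0$ with $b\delta_T^2\to\infty$. Let $\mathcal F(D)$ consist of the equicorrelated members of $\mathcal F$ whose design effect lies in $[D,D+\delta_T]$.

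**THEOREM 5.** *Assume (2) and $N/b\to\infty$, and fix $1\le D<K$. With infima taken over all $(p,S)$-procedures,*

$$\inf\sup_{P\in\mathcal F(D)}\mathbb E\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)^2=\frac{2+o(1)}{b\,\Lambda_p(D)},\qquad \inf\sup_{P\in\mathcal F}\mathbb E\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)^2=\frac{2+o(1)}{(2p-1)\,b}.$$

The closest earlier results are of two kinds. The memory needed to estimate the second moment of a worst-case stream is known up to constant factors (Kane, Nelson and Woodruff, 2010; Braverman and Zamir, 2025; Swartworth, Woodruff and Zhou, 2026). So is the memory needed to follow several random walks, in one pass (Braverman, Garg and Woodruff, 2020) or a constant number of passes (Braverman et al., 2024). Bounds of that precision cannot distinguish $b$, $pb$ and $b\Lambda_p(D)$. Our Lemma 6 uses the information measure of Braverman, Garg and Woodruff (2020). The device of running passes in parallel from given states appears in Braverman et al. (2024).

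On the statistical side, Hadar, Liu, Polyanskiy and Shayevitz (2019) found the exact global minimax risk for a correlation shared between two communicating parties. Their local bounds agree at zero correlation. Theorem 5 concerns many shards, a limit on memory instead of total communication, and every fixed design effect. Pettie and Wang (2021) study Fisher information per bit for cardinality sketches.

## 4. Numerical illustration.

A scaled $\chi^2_\nu$ variable has relative variance $2/\nu$, so $\Lambda_p(D)$ may be read as the degrees of freedom available per replicate of memory.

For equicorrelated records and $J\to\infty$, the sum in (5) tends to $2\sigma_0^4\int_0^1\theta x^2(1+\theta x)\,dx$. The unweighted one-pass estimator therefore gives $3D^2/(2D+1)$ degrees of freedom per replicate. The inequality $\log(1+\theta)\ge3\theta/(3+2\theta)$ shows that this is always at least $\frac34\Lambda_1(D)$.

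| Design effect $D$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Buckets or bootstrap, one pass | 1 | 1 | 1 | 1 | 1 |
| Unweighted relay buckets, one pass | 1 | 2.40 | 3.86 | 6.82 | 14.29 |
| Optimum, one pass | 1 | 2.45 | 4.06 | 7.47 | 16.54 |
| Optimum, two passes | 3 | 6.45 | 10.06 | 17.47 | 36.54 |

These are limiting values, not simulation results. They require finished sums to be much cheaper than running sums, and may be approached slowly.

## 5. Future work.

We have treated a scalar mean with non-negative correlations and bounded design effect. Negative correlation and nonlinear functions of vector means remain open. So does the validity of (8) when $S$ is a power of $T$, except in the case $p=1$, $\theta=0$ covered by Proposition 3. Relay buckets also use the order of the shards. It would be useful to know whether any of the gain survives when the aggregator must be commutative and associative.

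## Appendix.

Information is measured in nats, and $B=S\log2$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\gamma$ for the standard Gaussian law. We use the following facts, none of which depends on the dimension.

- **(T)** The squared Wasserstein distance satisfies $W_2^2(\mu,\gamma)\le2\,\mathsf{KL}(\mu\|\gamma)$. In particular $|\int x\,d\mu|^2\le2\,\mathsf{KL}(\mu\|\gamma)$ (Talagrand, 1996).
- **(LS)** If $\gamma'$ is a nondegenerate Gaussian law with covariance at most $I$, then $W_2^2(\mu,\gamma')\le\int|\nabla\log(d\mu/d\gamma')|^2d\mu$. This combines (T) with the inequality of Gross (1975).
- **(H)** A scalar or Hilbert-valued function in the Hermite chaos of degree $d$ satisfies $\|\varphi\|_q\le(q-1)^{d/2}\|\varphi\|_2$ for $q\ge2$ (hypercontractivity; see Janson, 1997).
- **(M)** Hilbert-valued martingale differences satisfy $\|\sum d_i\|_q\le C_q(\sum\|d_i\|_q^2)^{1/2}$ for $q\ge2$ (Burkholder, 1988).

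PROOF OF PROPOSITION 1. The $V_t$ are centered, with $\mathsf{Cov}(V_s,V_t)=\mathsf{Cov}(X_{1s},X_{1t})/T$. For $r<p$, the mean of $G(G+F)$ is $\mathsf{Cov}(G,\sum_tV_t)$. These covariances sum over $w$ to $\sigma^2$.

For $r=p$, put $g_w=\mathsf{Var}(G)$ and $f_0=\sigma^2$. Then $f_{w-1}=g_w+2c_w+f_w$ and $f_J=0$. The means $\mathbb E\,G(G+2F)=f_{w-1}-f_w$ therefore sum to $\sigma^2$.

The fourth cumulants of $(G,F)$ are $O(1/n)$. Hence

$$\begin{aligned}\mathsf{Var}\{G(G+2F)\}&=g_w(g_w+4c_w+4f_w)+(g_w+2c_w)^2+O(1/n)\\&=2(f_{w-1}^2-f_w^2)-4c_w(c_w+2f_w)+O(1/n).\end{aligned}$$

The buckets are independent, so summing over $w$ gives (5). □

PROOF OF PROPOSITION 2. Fix $J$ for now, and take $b_0\le b$ with $b_0\sim b$. Put $n=2\lfloor N/(4pJb)\rfloor$. Then $n\to\infty$, and at least half the units are unused.

*Finite precision.* Rounding below means independent, unbiased random rounding to a neighbouring grid point.

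Within a window, round each $V_t$ to a grid of spacing $1/(S\sqrt T)$, and call the resulting sum $\tilde G$. Given the data, $\tilde G-G$ has mean zero and $L^4$ norm $O(1/S)$. A modular counter of $\frac12\log_2T+O(\log S)$ bits recovers $\tilde G$ whenever $|\tilde G|\le S$. By Chebyshev's inequality, this fails for some bucket with probability $O(b/S^2)=o(1/b)$.

When the window closes, store the average of the $\tilde G^2$ to accuracy $1/T$. Round each $\tilde G$ to a value $\check G$ on a grid of spacing $1/\log T$. The average of the $\check G^2$ has bounded mean and variance $O(1/b)$, so it exceeds $\log^2T$ with probability $o(1/b)$. Otherwise the values $\check G\log T$ form an integer point in a ball of radius $\sqrt{b_0}\log^2T$ in $\mathbb R^{b_0}$. There are at most $(C\log^2T)^{b_0}$ such points, so $O(b\log\log T)$ bits store them all. If they do not fit, store zeros.

For $t\in O_{rw}$, round the bucket average of $\check GV_t$ to a grid of spacing $T^{-2}$. Add it to a modular counter with range $[-T,T]$. This uses $O(\log T)$ bits and fails with probability $O(T^{-2})$. Given the data, the errors $(\check G-G)F$ are independent and centered. Their average has mean square $O(1/(b\log^2T))$.

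Since $S\ge\log T$ eventually, the total memory is

$$b_0\{\tfrac12\log_2T+O(\log S)\}+O(\log T).$$

By (2), this is at most $S$ for some $b_0=(1-o(1))b$. Outside an event of probability $o(1/b)$, we obtain all $\alpha_{rw}$ and $\beta_{rw}$ with errors of mean square $o(1/b)$. We truncate the final estimate to $[1/K,K]$, which contains $\sigma^2$, so the exceptional event adds $o(1/b)$ to the risk. It therefore suffices to calculate in exact arithmetic. Part 1 now follows from (5).

*Part 2.* For $r<p$, write $d_w=\mathsf{Cov}(G,\sum_tV_t)$. Then

$$b_0\mathsf{Var}(\hat\sigma_r^2)=\sum_w(g_w\sigma^2+d_w^2)+o(1)\le\sigma^4\{1+O(1/J)\}+o(1),$$

because $\sum g_w\le\sigma^2$, $\sum d_w=\sigma^2$ and $0\le d_w\le K|I_w|/T$. Also $b_0\mathsf{Var}(\hat\sigma_p^2)\le2\sigma^4+o(1)$. The passes use disjoint units. Hence the unbiased estimator $(2\sum_{r<p}\hat\sigma_r^2+\hat\sigma_p^2)/(2p-1)$ has risk at most

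$$\frac{2+O(1/J)+o(1)}{(2p-1)b}.$$

Let $J\to\infty$ sufficiently slowly.

*Part 3.* Take $J\ge2$. Estimate $\sigma_0^2$ by the sample variance of the unused units in the first shard, truncated to $[1/K,K]$ and stored to accuracy $1/T$. Its mean squared error is $o(1/b)$.

Set aside $\lceil\sqrt b\rceil$ buckets in each window, with their own counters. Applying (4) to them gives a uniformly consistent pilot $\hat\theta$, which we truncate to $[0,K^2]$. The pilot costs $o(S)$ bits and is independent of the remaining buckets.

With $x=|O_{rw}|/T$, up to terms that are $o(1)$,

$$\mathsf{Var}(G)=\sigma_0^2\frac{1+\theta/J}J,\qquad \mathsf{Var}(F)=\sigma_0^2x(1+\theta x),\qquad \mathsf{Cov}(G,F)=\sigma_0^2\frac{\theta x}J.$$

It follows that

$$\mathsf{Var}(Y_{rw})=\frac{J\sigma_0^4}{b\,\psi_\theta(x)}\{1+O(1/J)+o(1)\}.$$

Given the pilot, the weighted average of Section 2.2 is unbiased. Its weights are bounded and converge in probability to those for the true $\theta$. Its mean squared error is therefore

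$$\frac{\sigma_0^4\{1+O(1/J)+o(1)\}}{b\,J^{-1}\sum_{r,w}\psi_\theta(|O_{rw}|/T)} .$$

Divide by $\sigma^4=D^2\sigma_0^4$, let $J\to\infty$ slowly, and use (3). □

The lower bounds start from the following lemma, which gives the cost of following a sum.

**LEMMA 6.** *Let $\zeta_1,\dots,\zeta_k$ be independent standard normal vectors. Let $M_0$ be constant and let $M_t=\phi_t(M_{t-1},\zeta_t)$ take at most $e^B$ values. Put $W_t=\zeta_1+\dots+\zeta_t$. For every integer $h\ge1$,*

$$\mathbb E\big|\mathbb E[W_k\mid M_k]\big|^2\le\frac{2B(k+h-1)}{\log(h+1)} .$$

PROOF OF LEMMA 6. Let $Y=\mathbb E[W_k\mid M_k]$, $\nu=\mathbb E|Y|^2$ and $Y_t=\mathbb E[Y\mid\zeta_1,\dots,\zeta_t]$. The martingale $Y_t$ is a function of $M_t$, and $Y_0=0$. For $t>k$ set $M_t=M_k$ and $Y_t=Y$. Put

$$a_t=\mathbb E\langle\zeta_t,Y_t-Y_{t-1}\rangle\quad(t\le k),\qquad v_t=\mathbb E|Y_t-Y_{t-1}|^2 .$$

Then $\sum a_t=\mathbb E\langle W_k,Y\rangle=\nu$ and $\sum v_t=\nu$.

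Let $1\le s\le k$, $1\le j\le h$ and $t=s+j-1$. Apply (T), and then the inequality $\frac12|x|^2\ge\langle x,y\rangle-\frac12|y|^2$ with $y=(Y_t-Y_{s-1})/j$. This gives

$$I(\zeta_s;M_t\mid\zeta_{<s})\ge\tfrac12\mathbb E\big|\mathbb E[\zeta_s\mid M_t,\zeta_{<s}]\big|^2\ge\frac{a_s}j-\frac{v_s+\dots+v_t}{2j^2}.$$

For fixed $j$, the right side sums over $s$ to at least $\nu/(2j)$. For fixed $t$, the chain rule shows that the left side sums over $s$ to at most $B$. There are $k+h-1$ values of $t$. Thus $\frac\nu2\sum_{j\le h}1/j\le(k+h-1)B$. □

PROOF OF PROPOSITION 3. The information $\mathcal I(\theta)$ is the average over $\omega$ of the conditional information, so we may fix $\omega$.

The derivative of the Gaussian density in $\rho$ is obtained by applying $\sum_i\sum_{s<t}\partial_{is}\partial_{it}$ to it. Apply this operator to the conditional density given $Z$, and average over $Z$. We find that the score for $\theta$ of any finite-valued statistic $\Pi$ is

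$$\frac T{T-1-\theta}\,\mathbb E[Q_T\mid\Pi],\qquad Q_t=\frac1T\sum_{s<s'\le t}\langle\zeta_s,\zeta_{s'}\rangle . \tag{9}$$

Let $q_t=\mathbb E[Q_t\mid M_t,Z]$ and $u_t=\mathbb E[W_t\mid M_t,Z]$. Then

$$\mathbb E[Q_t\mid M_{t-1},\zeta_t,Z]=q_{t-1}+\langle u_{t-1},\zeta_t\rangle/T .$$

Jensen's inequality gives $\mathbb Eq_t^2\le\mathbb Eq_{t-1}^2+\mathbb E|u_{t-1}|^2/T^2$. Apply Lemma 6 conditionally on $Z$ and sum over $t$, to get $\mathbb Eq_T^2\le B(1+2h/T)/\log(h+1)$. The result follows from (9) and Jensen's inequality. □

We now set up the proof of Theorem 4. Again we fix $\omega$.

*Blocks.* Fix an integer $J$. By (2) we can choose a multiple $L$ of $J$ with $\log S=o(\log L)$ and $\log L=o(\log T)$. Put $k=\lceil T/L\rceil$. Extend (7), with the same $\rho$, to $kL$ shards, and let the procedure ignore the extra ones. Group the shards into $L$ consecutive blocks of length $k$.

For block $l$, let $\eta_l=k^{-1/2}\sum\zeta_t$, and let $\chi_l$ be the sum of its shards, scaled to be standard normal. Then

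$$\chi_l=\sqrt\varepsilon\,Z+\sqrt{1-\varepsilon}\,\eta_l,\qquad \frac\varepsilon{1-\varepsilon}=\frac\vartheta L,\qquad \vartheta=\frac{kL\rho}{1-\rho}=\theta+o(1).$$

Given $\chi_l$, the data of block $l$ are independent of $Z$.

*Error terms.* Call a random quantity *tame* if, for each finite $q$, its $L^q$ norm is at most $CB^C$. Call it *negligible* if that norm is at most $CB^CL^{-c}$. The constants $C,c>0$ may depend on $q,p,J,\theta_*$ and on nothing else. We write $\approx$ for equality up to a negligible term.

Negligible quantities tend to zero in every $L^q$. The product of a tame quantity and a negligible one is negligible. By Hölder's inequality, a tame quantity whose $L^1$ norm is at most $CB^CL^{-c}$ is negligible. We take $T$ large, so that $B\ge\log T\ge\log L$.

*Cells.* The *transcript* lists the states at all block boundaries, in the order in which they are produced. Consider a prefix $\Pi$ of fixed length, during which block $l$ has been read $r$ times. The *cell* $\Gamma_l$ is the set of values of that block's data which carry its $r$ recorded entering states to its $r$ recorded exit states. Each block has at most $e^{3pB}$ possible cells. We ignore cells of probability zero.

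Each value of $\Pi$ corresponds to the product set $\Gamma_1\times\dots\times\Gamma_L$. This is the usual rectangle property of communication protocols. Consequently,

$$\text{given }(\Pi,Z),\text{ the blocks are independent, each conditioned on its own cell.} \tag{10}$$

As in the study of Gaussian protocols by Girish, Sinha, Tal and Wu (2023), we work with conditional moments. For a cell $\Gamma$, dropping the block index, define

$$\begin{aligned}m_\Gamma&=\mathbb E[\chi\mid\Gamma],&H_\Gamma&=\mathbb E[\chi\chi'-I\mid\Gamma],\\ a_\Gamma(z)&=\mathbb E[\eta\mid\Gamma,Z=z],&\tilde H_\Gamma(z)&=\mathbb E[\eta\eta'-I\mid\Gamma,Z=z].\end{aligned}$$

Also put $q_\Gamma(z)=\mathbb E[k^{-1}\sum_{s<t}\langle\zeta_s,\zeta_t\rangle\mid\Gamma,Z=z]$, where the sum is within the block. Write $m_l,H_l,a_l,\tilde H_l,q_l$ for these quantities at $\Gamma=\Gamma_l$ and $z=Z$.

By (10), $\mathbb E\langle a_l,a_{l'}\rangle=\mathbb E\langle\eta_l,\eta_{l'}\rangle=0$ for $l\ne l'$. In the same way the $\tilde H_l$ are orthogonal in $L^2$, and so are the $q_l$.

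**LEMMA 7.** *The quantities $m_l$, $H_l$, $a_l$, $\tilde H_l$, $q_l$, $\langle m_l,Z\rangle$ and $H_lZ$ are tame. Moreover $\tilde H_l\approx H_l$, and*

$$\big\|a_l-m_l-\sqrt\varepsilon\,(H_l-m_lm_l')Z\big\|_2\le CB^C/L. \tag{11}$$

*In particular $a_l\approx m_l$.*

PROOF OF LEMMA 7. Put $\lambda_\Gamma=-\log\mathbb P(\Gamma)$ and $\lambda_\Gamma(z)=-\log\mathbb P(\Gamma\mid Z=z)$. The realized cell contains the data of its block. A union bound over cells therefore shows that each of $\lambda_{\Gamma_l}$ and $\lambda_{\Gamma_l}(Z)$ exceeds $3pB+x$ with probability at most $e^{-x}$. Both are tame.

Let $f\le e^\lambda$ be a probability density with respect to $\gamma$, with Hermite components $f_d$. Hölder's inequality and (H) give $\|f_d\|_2^2=\int ff_d\,d\gamma\le e^{\lambda/q}(q-1)^{d/2}\|f_d\|_2$. Taking $q=2+\lambda$ yields the standard level-$d$ inequality

$$\|f_d\|_2\le e(1+\lambda)^{d/2}. \tag{12}$$

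Apply this with $d=1,2$ to the conditional densities of $\chi$ and of $\eta$. It shows that $m_l,H_l,a_l,\tilde H_l$ are tame.

For any functions $\varphi_\Gamma$ indexed by the cells of one block, bounding a maximum by a sum gives

$$\big\|\max_\Gamma|\varphi_\Gamma(Z)|\big\|_q\le e\max_\Gamma\|\varphi_\Gamma(Z)\|_{q+3pB}. \tag{13}$$

Apply (13) and (H) to $\langle m_\Gamma,z\rangle/|m_\Gamma|$ and $H_\Gamma z/|H_\Gamma|$, reading $0/0$ as $0$. This shows that $\langle m_l,Z\rangle$ and $H_lZ$ are tame.

Next consider $q_l$. Fix $\Gamma$, work conditionally on $Z=z$, and put $\lambda=\lambda_\Gamma(z)$. Run the $r$ passes over the block in parallel from the entering states of $\Gamma$. This is a one-pass recursion $M_t$ with at most $e^{pB}$ states, and $\Gamma$ specifies its final state. Let $\mathbb P^*$ be the law conditioned on $\Gamma$.

By the Markov property, $d_t=\mathbb E^*[\zeta_t\mid\zeta_{<t}]$ is a function of $M_{t-1}$, and $u_t=\mathbb E^*[W_t\mid M_t]$ equals $\mathbb E[W_t\mid M_t]$. By (T) and the chain rule, $\sum_t\mathbb E^*|d_t|^2\le2\lambda$. Let $\pi_t$ and $\pi_t^*$ be the laws of $M_t$ under $\mathbb P$ and $\mathbb P^*$. Then (T) gives $|u_t|^2\le-2t\log\pi_t(M_t)$. Since $\pi_t\ge e^{-\lambda}\pi_t^*$, it follows that $\mathbb E^*|u_t|^2\le2t(\lambda+pB)$. By the Cauchy–Schwarz inequality,

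$$|q_\Gamma(z)|=\frac1k\Big|\sum_t\mathbb E^*\langle u_{t-1},d_t\rangle\Big|\le\sqrt{2\lambda(\lambda+pB)} .$$

Thus $q_l$ is tame.

It remains to prove the two approximations. Consider the cells with $\lambda_\Gamma\le(3p+4)B$. For such a cell let $f$ be the density of $\chi$ given $\Gamma$ with respect to $\gamma$, and put

$$\ell_\Gamma(z)=\frac{\mathbb P(\Gamma\mid Z=z)}{\mathbb P(\Gamma)}=\mathbb Ef(\sqrt\varepsilon z+\sqrt{1-\varepsilon}\,\eta)=\sum_d\varepsilon^{d/2}f_d(z).$$

Dropping the subscript, we have $f_1(z)=\langle m,z\rangle$ and $\nabla f_2(z)=Hz$. Gaussian integration by parts, applied to each Hermite component, gives

$$\begin{aligned}\ell&=1+\sqrt\varepsilon\langle m,z\rangle+e_0,&e_0&=\textstyle\sum_{d\ge2}\varepsilon^{d/2}f_d,\\ a\ell&=\sqrt{1-\varepsilon}\,(m+\sqrt\varepsilon Hz+e_1),&e_1&=\textstyle\sum_{d\ge3}\varepsilon^{(d-1)/2}\nabla f_d,\\ \tilde H\ell&=(1-\varepsilon)(H+e_2),&e_2&=\textstyle\sum_{d\ge3}\varepsilon^{(d-2)/2}\nabla^2f_d.\end{aligned}$$

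By (H) and (12), $\|\nabla^if_d\|_q\le e\,d^{i/2}\{q(1+\lambda_\Gamma)\}^{d/2}$. Take $q=8+3pB$. Since $\varepsilon B^2\to0$, the series converge geometrically. By (13), the maxima of $|e_0|$ and $|e_1|$ over these cells have $L^8$ norm at most $CB^C/L$. The maxima of $|e_2|$ and $|\ell-1|$ have $L^8$ norm at most $CB^C/\sqrt L$.

Hence, outside an event of probability at most $CB^CL^{-4}$, the realized cell is one of these and $\ell(Z)\ge\frac12$. With $y=(H-mm')z$, the expansions give

$$\begin{aligned}(a-m-\sqrt\varepsilon y)\ell={}&(\sqrt{1-\varepsilon}-1)(m+\sqrt\varepsilon Hz)+\sqrt{1-\varepsilon}\,e_1\\&-\varepsilon\langle m,z\rangle y-(m+\sqrt\varepsilon y)e_0,\\ (\tilde H-H)\ell={}&(1-\varepsilon-\ell)H+(1-\varepsilon)e_2 .\end{aligned}$$

On the good event these identities give (11), and an $L^2$ bound of $CB^C/\sqrt L$ for $\tilde H_l-H_l$. Both differences are tame, so by Hölder's inequality the exceptional event contributes at most $CB^C/L$ to their $L^2$ norms. □

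For a transcript prefix $\Pi$, define

$$U=\frac1{\sqrt L}\sum_la_l,\qquad v=\mathbb E[U\mid\Pi],\qquad A=\frac1L\sum_lm_lm_l',\qquad R=(I+\vartheta A)^{-1}.$$

The last three are functions of $\Pi$, and $\operatorname{tr}A$ is tame.

**LEMMA 8.** *The vector $U$ is tame. For any fixed set $\mathcal S$ of blocks, $L^{-1}\sum_{l\in\mathcal S}H_l\approx0$. On an extension of the probability space there is a standard normal vector $Z_0$, independent of $\Pi$, such that*

$$U\approx v-\sqrt\vartheta\,AR^{1/2}Z_0. \tag{14}$$

PROOF OF LEMMA 8. Reveal the entries of $\Pi$ one at a time, with $Z$ known. The conditional mean of $L^{-1/2}\sum\eta_l$ is then a martingale from $0$ to $U$ with at most $pL$ steps. By (10), each step changes only one $a_l$, so it is $L^{-1/2}$ times a tame vector. By (M), $U$ is tame.

The second assertion holds for the $\tilde H_l$ by orthogonality, and hence for the $H_l$ by Lemma 7.

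The posterior density of $Z$ given $\Pi$, relative to $\gamma$, is proportional to $\prod_l\ell_{\Gamma_l}(z)$. Since $\nabla\log\ell_\Gamma=\sqrt{\vartheta/L}\,a_\Gamma$, its logarithmic gradient is exactly $\sqrt\vartheta\,U$. By (LS) there is a standard normal $Z_1$, independent of $\Pi$, with $\mathbb E|Z-Z_1|^2\le\vartheta\,\mathbb E|U|^2$. For $\bar H=L^{-1}\sum H_l$ this gives

$$\mathbb E|\bar HZ|\le\|\bar H\|_2\,(1+\|Z-Z_1\|_2).$$

As $\bar HZ$ is tame, it is negligible. Put $u=L^{-1/2}\sum m_l$. Summing (11), and using $\sqrt{\varepsilon L}=\sqrt\vartheta+O(1/L)$, we obtain

$$\|U-u+\sqrt\vartheta AZ\|_2\le CB^CL^{-c}. \tag{15}$$

Now compare the posterior with $\mathsf N(\sqrt\vartheta Ru,R)$, whose covariance is at most $I$. The logarithmic gradient of their density ratio is $\sqrt\vartheta$ times the vector in (15). By (LS), there is a standard normal $Z_0$, independent of $\Pi$, with

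$$\|Z-\sqrt\vartheta Ru-R^{1/2}Z_0\|_2\le CB^CL^{-c}.$$

Substitute this in (15) and use $I-\vartheta AR=R$. The vector $U-Ru+\sqrt\vartheta AR^{1/2}Z_0$ then has $L^1$ norm at most $CB^CL^{-c}$. So does its conditional mean $v-Ru$. The two sides of (14) are tame, and (14) follows. □

PROOF OF THEOREM 4. Write $\psi=\psi_\vartheta$ and $\Psi=\psi(A)=AR$. Given $\Pi$, the right side of (14) is normal with mean $v$ and covariance $\vartheta ARA=A-\Psi$. Put $\tilde A=L^{-1}\sum a_la_l'$. By Lemma 7, $\tilde A\approx A$ in trace norm.

*Step 1: a formula for the information.* Let $\Xi=L^{-1}\sum_{l\ne l'}\eta_l\eta_{l'}'$. By (10), $\mathbb E[\Xi\mid\Pi,Z]=UU'-\tilde A$. So (14) gives, for every prefix,

$$\mathbb E[\Xi\mid\Pi]\approx vv'-\Psi\quad\text{in trace norm.} \tag{16}$$

For the rest of this step let $\Pi$ be the whole transcript, which determines the final state. As in (9), its score is $(1+o(1))\mathbb E[Q\mid\Pi]$, where $Q=(kL)^{-1}\sum_{s<t\le kL}\langle\zeta_s,\zeta_t\rangle$ and the factor $1+o(1)$ is deterministic.

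Pairs from different blocks contribute $\frac12\operatorname{tr}\Xi$ to $Q$. Pairs within blocks contribute $L^{-1}\sum q_l$ to $\mathbb E[Q\mid\Pi,Z]$, and this is negligible by orthogonality. Therefore

$$\mathbb E[Q\mid\Pi]\approx\tfrac12(|v|^2-\operatorname{tr}\Psi). \tag{17}$$

For a vector $x$ and a symmetric matrix $\Sigma$, define the Wick polynomial

$$\mathcal W(x,\Sigma)=(|x|^2-\operatorname{tr}\Sigma)^2-4x'\Sigma x+2\operatorname{tr}\Sigma^2=\exp\Big(-\tfrac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j\Big)|x|^4 .$$

The second expression shows that $\mathbb E\,\mathcal W(x+y,\Sigma)=\mathcal W(x,\Sigma-\Sigma_0)$ when $y\sim\mathsf N(0,\Sigma_0)$.

Consider the sum of $L^{-2}\langle a_{l_1},a_{l_2}\rangle\langle a_{l_3},a_{l_4}\rangle$ over distinct $l_1,\dots,l_4$. By (10) it has the same mean as the corresponding sum for the $\eta_l$, namely zero. Expand it by inclusion–exclusion over coincidences of the indices. The partitions into singletons and pairs contribute exactly $\mathcal W(U,\tilde A)$. The remaining terms are bounded by a constant times

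$$|U|L^{-3/2}\sum|a_l|^3+L^{-2}\sum|a_l|^4,$$

which is negligible. Thus $\mathbb E\,\mathcal W(U,\tilde A)=o(1)$.

Replace $\tilde A$ by $A$, insert (14), and average over $Z_0$. This gives $\mathbb E\,\mathcal W(v,\Psi)=o(1)$. Together with (17), it yields

$$\mathcal I(\theta)\le(1+o(1))\,\mathbb E\big[v'\Psi v-\tfrac12\operatorname{tr}\Psi^2\big]+o(1). \tag{18}$$

*Step 2: the memory constraint.* For $0\le j\le J$, let $\Pi_j$ be the prefix that ends when pass $p$ has read $jL/J$ blocks. Attach the subscript $j$ to the corresponding $v,A,\Psi$. The sequence $v_j=\mathbb E[L^{-1/2}\sum\eta_l\mid\Pi_j]$ is a martingale. We claim that

$$\nu_j:=\mathbb E|v_j|^2\le(1+o(1))(p-1+j/J)\,b+o(1). \tag{19}$$

By Jensen's inequality and orthogonality, $\nu_j\le L^{-1}\sum_l\mathbb E|a_l|^2$. Let $X^{(l)}$ denote the data of block $l$, which has been read $r\in\{p-1,p\}$ times. Let $\tau_l$ list its $r$ entering states. Then $a_l$ is a function of $(Z,\tau_l,X^{(l)})$.

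First consider the modified law under which $\tau_l$ and $X^{(l)}$ are independent given $Z$, with their original conditional marginals. Fix $Z$ and $\tau_l$, and run the $r$ passes in parallel. Lemma 6, with $rB$ in place of $B$ and $h=\lceil k/\log k\rceil$, gives $\mathbb E|a_l|^2\le(1+o(1))rb$. Under this law $a_l$ is still tame, by the same union bound as in Lemma 7.

The divergence of the true law from the modified law is $\iota_l=I(X^{(l)};\tau_l\mid Z)$. Let $E$ list the states at the ends of the first $p-1$ passes. Since $\tau_l$ is determined by $E$ and the preceding blocks,

$$\sum_l\iota_l\le\sum_lI(X^{(l)};E\mid X^{(1)},\dots,X^{(l-1)},Z)\le pB .$$

By the Cauchy–Schwarz and Pinsker inequalities, the two expectations of $|a_l|^2$ differ by at most $CB^C\iota_l^{1/4}$. The average of these errors is at most $CB^C(pB/L)^{1/4}=o(1)$. This proves (19).

*Step 3: a potential function.* Split the blocks into $J$ consecutive groups of equal size. Let $\Omega_j$ be the sum of $m_lm_l'/L$ over group $j$, using the cells after all $p$ readings. It is a function of $\Pi_j$. Put

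$$\bar A_j=\Omega_1+\dots+\Omega_j+(1-j/J)I .$$

Then $\bar A_0=I$, $\bar A_J=A_J$, and $\bar A_j\le A_j+(1-j/J)I$ in the semidefinite order.

Since $m_lm_l'\le I+H_l$, Lemma 8 gives $\Omega_j\le(1/J+\kappa_j)I$ for a negligible scalar $\kappa_j\ge0$. Hence $\bar A_j\le\bar A_{j-1}+\kappa_jI$. The function $\psi$ is operator monotone on $[0,\infty)$, and satisfies $\psi(x+y)\le\psi(x)+\psi(y)$ and $\psi(x)\le x$. Therefore

$$\psi(\bar A_j)\le\psi(\bar A_{j-1})+\kappa_jI,\qquad \psi(\bar A_j)-\Psi_j\le\psi(1-j/J)\,I. \tag{20}$$

Define

$$\Phi_j=\mathbb E\big[v_j'\psi(\bar A_j)v_j-\tfrac12\operatorname{tr}\Psi_j^2\big].$$

Then $\Phi_0\le\psi(1)\nu_0$, and $\Phi_J$ is the expectation in (18). Put $\Delta_j=v_j-v_{j-1}$. The first inequality in (20) and the martingale property give

$$\mathbb E\,v_j'\psi(\bar A_j)v_j-\mathbb E\,v_{j-1}'\psi(\bar A_{j-1})v_{j-1}\le\mathbb E\,\Delta_j'\psi(\bar A_{j-1})\Delta_j+o(1). \tag{21}$$

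The matrices $\mathbb E[\Xi\mid\Pi_j]$ also form a martingale, so their increment has zero expected inner product with $\Psi_{j-1}$. By convexity and (16),

$$\tfrac12\mathbb E\operatorname{tr}(\Psi_j^2-\Psi_{j-1}^2)\ge\mathbb E\operatorname{tr}\{\Psi_{j-1}(\Psi_j-\Psi_{j-1})\}=\mathbb E\,\Delta_j'\Psi_{j-1}\Delta_j+o(1). \tag{22}$$

Subtract (22) from (21) and apply the second inequality in (20):

$$\Phi_j-\Phi_{j-1}\le\psi\Big(1-\frac{j-1}J\Big)(\nu_j-\nu_{j-1})+o(1).$$

Summing over $j$,

$$\Phi_J\le\psi(1)\nu_0+\sum_{j=1}^J\psi\Big(1-\frac{j-1}J\Big)(\nu_j-\nu_{j-1})+o(1).$$

Since $\psi$ is increasing, every $\nu_j$ has a non-negative coefficient on the right. We may therefore insert (19), which gives

$$\Phi_J\le(1+o(1))\,b\,\Big\{(p-1)\psi(1)+\frac1J\sum_{j=1}^J\psi(j/J)\Big\}+o(1).$$

All error terms are uniform in $N$, in $\theta\le\theta_*$, in $\omega$ and in the procedure. The Riemann sum exceeds $\int_0^1\psi$ by at most $1/J$. Since $\vartheta=\theta+o(1)$ and $J$ is arbitrary, (18) gives (8). □

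PROOF OF THEOREM 5. The upper bounds follow from Proposition 2 and the continuity of $\Lambda_p$.

For large $T$, model (7) belongs to $\mathcal F(D)$ for all $\theta\in[D-1,D-1+\delta_T]$. On this interval put the squared-cosine prior that vanishes at the endpoints. Its Fisher information is $4\pi^2/\delta_T^2=o(b)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by the reciprocal of the prior information plus the prior mean of $\mathcal I$. It applies because, given $\omega$, the final state takes finitely many values, with probabilities that are smooth in $\theta$. By Theorem 4 and (3),

$$\sup_\theta\mathbb E(\hat\sigma^2-1-\theta)^2\ge\frac1{\sup_\theta\mathcal I(\theta)+o(b)}\ge\frac{(2-o(1))D^2}{b\,\Lambda_p(D)} .$$

Dividing by $\sigma^4=D^2+o(1)$ proves the first lower bound. The second follows from $\mathcal F(1)\subset\mathcal F$ and $\Lambda_p(1)=2p-1$. □
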